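# Escape velocity and limiting steps for random products of averaged mappings and resolvents without a common fixed point

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study iterations that apply nonexpansive mappings in random order, assuming neither a common fixed point nor an invariant measure. For an integrable stationary ergodic sequence of averaged mappings of a separable Hilbert space, $x_n/n$ converges almost surely to minus the minimal displacement vector of the mean mapping. The corresponding formula for $\lim\|x_n\|/n$ holds for all such sequences in a separable Banach space if and only if the dual space is strictly convex.

We then consider sweeps of proximal mappings of convex functions that are bounded below, for instance projections, drawn independently from a finite list. In any Hilbert space, almost surely $\|x_n\|=o(\sqrt n)$, and the steps approach a stationary sequence in quadratic Cesàro mean. This sequence depends neither on the starting point nor on a vanishing anchor term. For the cyclic order without an anchor, the steps converge in norm even when no cycle exists.

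**AMS Subject Classification:** 47H09; 47J25; 37H15; 60F15.

**Keywords:** averaged mapping, system of equilibrium problems, minimal displacement, difference vectors, random projections

## 1. Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$. A bifunction $F:C\times C\to\mathbb R$ defines the equilibrium problem of finding $z\in C$ with $F(z,y)\ge0$ for all $y\in C$. For $r>0$, its resolvent $J_r^F$ sends $x\in H$ to the point $z\in C$ satisfying

$$F(z,y)+\tfrac1r\langle y-z,z-x\rangle\ge0,\quad\forall y\in C.\tag{1.1}$$

For $F=0$ this is the projection onto $C$. For $F(x,y)=f(y)-f(x)$, with $f$ convex and lower semicontinuous, it is a proximal mapping.

**Definition 1.1.** A self-mapping $T$ of a Banach space is *averaged* if $T=(1-\alpha)I+\alpha N$ for some $\alpha\in(0,1)$ and some nonexpansive $N$.

Onjai-uea et al. [1] combined a sweep of resolvents $J^{F_M}_{r_{M,n}}\cdots J^{F_1}_{r_{1,n}}$ with an infinite family of nonexpansive mappings, projected descent steps and a viscosity term. Apart from the viscosity term, each step of their scheme is averaged. As is usual for such schemes, all the problems involved are assumed to have a common solution. Our question is what a product

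$$x_{n+1}=T_nx_n\tag{1.2}$$

of averaged mappings does without that assumption.

For a single nonexpansive $T:H\to H$, Pazy [2] proved in 1971 that the closure of the range of $I-T$ is convex and that $T^nx/n\to-v$. Here $v$ is the element of least norm of that closure, the *minimal displacement vector*. Kohlberg and Neyman [3] treated Banach spaces. In 2003, Bauschke [4] showed that $v=0$ for a finite composition of projections. Bauschke and Moursi [5] computed $v$ for a finite composition of averaged mappings of $H$ from the sum of the ranges of the $I-T_i$.

For stationary ergodic sequences, Karlsson and Margulis [6] and Gouëzel and Karlsson [7] found an asymptotic direction for the backward products $T_1\cdots T_nx$. In general that direction is random and is not given by a formula. Paeng, Park and Ryu [8] identified the velocity for independent random coordinate updates of one averaged mapping.

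When the velocity vanishes, the next question concerns the individual steps. For cyclic projections, the steps converge if a cycle exists, and they always converge for two sets; see Bauschke, Borwein and Lewis [9]. In 2021, Alwadani et al. [10] settled the geometry conjecture of [9] by constructing difference vectors through duality, whether or not a cycle exists. Bauschke and Wang [11] extended the construction to proximal mappings. These vectors are obtained from an auxiliary problem. To our knowledge, convergence of the actual steps has not been proved for three or more sets without a cycle. For independent random averaged mappings, Hermer, Luke and Sturm [12] proved convergence in distribution in finite dimension, assuming that an invariant measure exists.

This article answers the two questions in the following settings.

Theorem 3.1 gives the velocity of (1.2) for every integrable stationary ergodic sequence of averaged mappings of a separable Hilbert space:

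$$\lim_{n\to\infty}\frac{T_{n-1}\cdots T_0x}{n}=\lim_{n\to\infty}\frac{(\mathbb ET_0)^nx}{n}\quad\text{almost surely}.$$

The dependence between the mappings thus plays no role. The theorem also characterizes the separable Banach spaces in which the two speeds always agree.

Theorem 3.3 concerns independent choices from a finite list of proximal sweeps, with functions bounded below. This includes cyclic, independent and randomly reshuffled projections onto finitely many closed convex sets. The orbit may leave every bounded set. Nevertheless it is $o(\sqrt n)$, and its steps become stationary in quadratic Cesàro mean.

## 2. Preliminaries

Let $X$ be a separable real Banach space, and let $\theta$ be an invertible ergodic measure-preserving transformation of a probability space $\Omega$. An *integrable ergodic family* consists of nonexpansive mappings $T_\omega:X\to X$ such that each $\omega\mapsto T_\omega x$ is measurable and $\mathbb E\|T_\omega0\|<\infty$. Its orbits are given by $x_{n+1}=T_{\theta^n\omega}x_n$ with $x_0\in X$. We write $TZ$ for $\omega\mapsto T_\omega Z(\omega)$ and put

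$$\bar Tx=\mathbb E\,T_\omega x,\qquad \mathcal R=\overline{\{\mathbb E(Z-TZ):Z\in L^1(\Omega;X)\}}.$$

**Lemma 2.1.** [13] *Suppose that $F(x,x)=0$, $F(x,y)+F(y,x)\le0$ and $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$ for all $x,y,z\in C$, and that each $F(x,\cdot)$ is convex and lower semicontinuous. Then $J_r^F$ is single-valued, defined on all of $H$ and firmly nonexpansive, hence averaged.*

The next lemma is the subadditive ergodic theorem, applied to $\theta$ and to $\theta^{-1}$.

**Lemma 2.2.** [14] *For an integrable ergodic family there is a constant $\rho\ge0$ such that $\|x_n\|/n$ and $\|T_{\theta^{-1}\omega}\cdots T_{\theta^{-n}\omega}0\|/n$ both tend to $\rho$, almost surely and in $L^1$.*

**Lemma 2.3.** (i) *Let $X^*$ be strictly convex, and let $h:X\to\mathbb R$ be convex and 1-Lipschitz with $h(0)=0$. Suppose that $\rho>0$ and that some sequence satisfies $\limsup\|b_n\|/n\le\rho$ and $\limsup h(b_n)/n\le-\rho$. Then $h$ is a linear functional of norm one.*

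(ii) *Let $g(\omega,x)$ be integrable in $\omega$ and continuous in $x\in X$. If $\mathbb Eg(\omega,Z(\omega))\ge\rho$ for every simple $Z$, then $\inf_xg(\omega,x)$ is integrable with mean at least $\rho$.*

*Proof.* (i) Let $j,j'$ be subgradients of $h$ at any two points. Both have norm at most one, and $(j+j')/2\le h+\text{const}$. Evaluating at $b_n$ gives $\|(j+j')/2\|\ge1$, so $j=j'$ and $\|j\|=1$. Hence $h=j$.

(ii) Take the minimum over the first $k$ points of a dense sequence, and use monotone convergence. ∎

**Lemma 2.4.** (i) *Let $K\ge0$, and let $\xi_n$ be Hilbert-valued random variables adapted to a filtration $(\mathcal F_n)$. If $\mathbb E(\xi_n\mid\mathcal F_{n-K-1})=0$ and $\sum n^{-2}\mathbb E\|\xi_n\|^2<\infty$, then $N^{-1}\sum_{n<N}\xi_n\to0$ almost surely.*

(ii) [15] *If $(\xi_n)$ is a real stationary ergodic martingale difference sequence of finite variance $\varsigma^2$, then $t^{-1/2}\sum_{n<t}\xi_n$ converges in law to $N(0,\varsigma^2)$.*

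Part (i) follows from $L^2$ martingale convergence and Kronecker's lemma on each residue class modulo $K+1$.

Let $f_1,\dots,f_m:H\to[0,\infty]$ be proper, convex and lower semicontinuous. Their *sweep* from $x$ is given by $x^0=x$ and $x^l=\operatorname{prox}_{f_l}x^{l-1}$. Put

$$Sx=x^m,\quad d(x)=(x^{l-1}-x^l)_{l=1}^m\in H^m,\quad \phi(x)=\sum_lf_l(x^l),\quad e(x)=2\phi(x)+\|d(x)\|^2.$$

For $b,b'\in H^m$, write

$$\sigma b=\sum_lb^l,\qquad f^*(b)=\sum_lf_l^*(b^l),\qquad q(b,b')=\sum_{j\le l}\langle b^l,b'^j\rangle,$$

where $f_l^*$ is the convex conjugate. Then

$$q(b,b')+q(b',b)=\langle\sigma b,\sigma b'\rangle+\langle b,b'\rangle.\tag{2.1}$$

**Lemma 2.5.** *Choose $y_l\in\operatorname{dom}f_l$ and put $c=2\sum_l(\|y_l\|^2+f_l(y_l))$. For all $x,z\in H$ and $b\in H^m$:*

(i) $\phi(x)+f^*(b)\ge\langle\sigma b,x\rangle-q(b,d(x))$;

(ii) $2\phi(x)+2f^*(d(x))+\|d(x)\|^2=\|x\|^2-\|Sx\|^2$;

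(iii) $\|Sx\|^2+\frac12e(x)\le\|x\|^2+c$;

(iv) $\|Sz-x\|^2\le\|z-x\|^2+m^2e(x)$;

(v) *$S$ is nonexpansive, and $d$ and $\sqrt e$ are Lipschitz.*

*Proof.* Part (i) is the sum of the Fenchel–Young inequalities for the pairs $(x^l,b^l)$. Equality holds for $b=d(x)$, because $d(x)^l\in\partial f_l(x^l)$. With (2.1), this gives (ii). Since $f_l^*(b^l)\ge\langle b^l,y_l\rangle-f_l(y_l)$, we have $2f^*(b)\ge-\frac12\|b\|^2-c$. Hence (ii) implies (iii).

For (iv), let $z'=\operatorname{prox}_{f_l}z$ and $s=z-z'$. Then $\langle s,z'-x^l\rangle\ge-f_l(x^l)$, so

$$\|z'-x\|^2=\|z-x\|^2-\|s\|^2-2\langle s,z'-x\rangle\le\|z-x\|^2+2f_l(x^l)+\|x^l-x\|^2.$$

Apply this successively for $l=1,\dots,m$, and use $\|x^l-x\|^2\le m\|d(x)\|^2$.

Finally, proximal mappings are nonexpansive, and $e(x)=\sum_lg_l(x^{l-1})^2$, where $g_l(z)=\inf_y(2f_l(y)+\|y-z\|^2)^{1/2}$ is 1-Lipschitz. This gives (v). ∎

## 3. Main results

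**Theorem 3.1.** *For a separable real Banach space $X$, the following are equivalent.*

(a) *$X^*$ is strictly convex.*

(b) *Every orbit of every integrable ergodic family of averaged mappings of $X$ satisfies*

$$\lim_{n\to\infty}\frac{\|x_n\|}n=\inf_{x\in X}\|x-\bar Tx\|=\operatorname{dist}(0,\mathcal R)\quad\text{almost surely}.$$

*Suppose that (a) holds and $X$ is uniformly convex, as is the case for a Hilbert space. Then, for such a family, $\mathcal R$ has a unique element $v$ of least norm, and almost surely*

$$\lim_{n\to\infty}x_n/n=\lim_{n\to\infty}\bar T^nx_0/n=-v.$$

The constant $\alpha$ in Definition 1.1 may depend on $\omega$ and need not be bounded away from one.

*Proof.* Assume (a). Let $\rho$ be given by Lemma 2.2, and put $\bar\rho=\inf\|x-\bar Tx\|$. Constant functions $Z$ show that $\operatorname{dist}(0,\mathcal R)\le\bar\rho$. We extract functionals from discounted fixed points, an idea due to [3]. There are five steps.

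**Step 1.** *If $\rho>0$, there are norm-one functionals $j_\omega$ and an integrable $c$ with $\mathbb Ec\ge\rho$ such that, almost surely,*

$$j_\omega(x)-j_{\theta\omega}(T_\omega x)\ge c(\omega),\quad\forall x\in X.\tag{3.1}$$

For $t\in(0,1)$, the contraction principle in $L^1(\Omega;X)$ gives $Y_t$ with $Y_t\circ\theta=tTY_t$. By nonexpansiveness,

$$\mathbb E\|x_n-Y_t\circ\theta^n\|\le\mathbb E\|x_0-Y_t\|+n\,\mathbb E\|TY_t-Y_t\circ\theta\|.$$

Dividing by $n$ gives $(1-t)\mathbb E\|Y_t\|\ge t\rho$.

Put $h^t_\omega(x)=\|x-Y_t(\omega)\|-\|Y_t(\omega)\|$. Since $\|tT_\omega x-Y_t(\theta\omega)\|\le t\|x-Y_t(\omega)\|$, every $Z\in L^1$ satisfies

$$\mathbb E\big[t\,h^t_\omega(Z)-h^t_{\theta\omega}(tTZ)\big]\ge t\rho.\tag{3.2}$$

Choose a sequence $t\to1$ along which $h^t(x)$ converges weakly in $L^2(\Omega)$ for every $x$ in a countable dense rational subspace. Weak limits preserve almost sure linear inequalities. The limit therefore extends to convex 1-Lipschitz functions $h_\omega$ with $h_\omega(0)=0$. Approximation by simple functions gives $\mathbb Eh^t_\omega(Z)\to\mathbb Eh_\omega(Z)$ for all $Z\in L^1$.

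By (3.2) and Lemma 2.3(ii), the function $c(\omega)=\inf_x[h_\omega(x)-h_{\theta\omega}(T_\omega x)]$ is integrable with mean at least $\rho$. Iteration gives

$$h_\omega(T_{\theta^{-1}\omega}\cdots T_{\theta^{-n}\omega}0)\le-\sum_{k=1}^nc(\theta^{-k}\omega).$$

By Birkhoff's theorem and Lemmas 2.2 and 2.3(i), $h_\omega$ is a norm-one functional $j_\omega$.

**Step 2.** *We show that $\rho\le\operatorname{dist}(0,\mathcal R)$.*

We may assume $\rho>0$. Write $T_\omega=(1-\alpha)I+\alpha N$. By (3.1),

$$\big(j_\omega-(1-\alpha)j_{\theta\omega}\big)(x)\ge c(\omega)-\alpha\|N0\|-\alpha\|x\|,\quad\forall x\in X.$$

Thus $\|j_\omega-(1-\alpha)j_{\theta\omega}\|\le\alpha$. So $j_\omega$ is a proper convex combination of $j_{\theta\omega}$ and a point of the dual unit ball, and strict convexity forces $j_\omega=j_{\theta\omega}$. By ergodicity and separability, $j_\omega$ is almost surely a fixed functional $j$. Integrating (3.1) at $x=Z(\omega)$ shows that $j\ge\rho$ on $\mathcal R$.

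**Step 3.** *We show that $\rho\ge\bar\rho$.*

We may assume $\bar\rho>0$. Let $y_t=t\bar Ty_t$, so that $(1-t)\|y_t\|\ge t\bar\rho$. For $Z\in L^1$,

$$\|t\,\mathbb E(TZ)-y_t\|\le t\,\mathbb E\|Z-y_t\|.$$

Let $h$ be a pointwise limit of $\|\cdot-y_t\|-\|y_t\|$ along a sequence $t\to1$. Then

$$h(\mathbb E(TZ))\le\mathbb Eh(Z)-\bar\rho.$$

In particular $h(\bar T^n0)\le-n\bar\rho$. Nonexpansiveness gives $\limsup\|\bar T^n0\|/n\le\bar\rho$. By Lemma 2.3(i), $h$ is a norm-one functional, and hence $h\ge\bar\rho$ on $\mathcal R$.

By Lemma 2.3(ii), $\bar c(\omega)=\inf_xh(x-T_\omega x)$ has mean at least $\bar\rho$. Consequently,

$$\liminf_n h(-x_n/n)\ge\lim_n\frac1n\sum_{k<n}\bar c(\theta^k\omega)\ge\bar\rho.\tag{3.3}$$

Steps 2 and 3 prove (b).

**Step 4.** *We prove convergence of the vectors.*

The case $\rho=0$ is immediate. Otherwise, uniform convexity gives a unique $v$ with $\|v\|=h(v)=\rho$. Moreover, every sequence with $\limsup\|z_n\|\le\rho\le\liminf h(z_n)$ converges to $v$. This applies to $-x_n/n$ by (3.3). It also applies to $-\bar T^nx_0/n$ and to every norm-minimizing sequence in $\mathcal R$.

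**Step 5.** *We show that (b) implies (a).*

Suppose that $j_0\ne j_1$ and $\|j_0\|=\|j_1\|=\|(j_0+j_1)/2\|=1$. These functionals are linearly independent, so there is $b$ with $j_0(b)=1$ and $j_1(b)=-1$. Choose unit vectors $u_k$, $k\ge1$, with $j_i(u_k)\ge1-2^{-k-3}$ for $i=0,1$.

Let $\gamma:\mathbb R\to X$ be continuous, vanish on $(-\infty,0]$, and have derivative $u_k$ on $(k-1,k)$. Then $\gamma$ is 1-Lipschitz, $j_i(\gamma(t))\ge t-\frac18$ and $|(j_0-j_1)(\gamma(t))|\le\frac18$. The mappings

$$T_\pm x=\tfrac12x+\tfrac12\gamma\big(\max\{j_0(x),j_1(x)\}\big)\pm b$$

are averaged. Choose the signs independently with equal probabilities, so that $\bar T0=0$.

Put $s_n=\frac12(j_0+j_1)(x_n)$ and $r_n=\frac12(j_0-j_1)(x_n)$. Then

$$s_{n+1}\ge s_n+\tfrac12|r_n|-\tfrac1{16},\qquad |r_{n+1}|+\tfrac12|r_n|\ge\tfrac{31}{32}.$$

Hence $s_{n+2}\ge s_n+\frac14$. The speed is positive, so (b) fails. ∎

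We turn to the steps. Fix a finite alphabet $\mathcal A$ with probabilities $p_a>0$. For a word $w$, write $|w|$ for its length and $p(w)$ for the product of the probabilities of its letters. If $\Psi$ is a function on words, $\Psi_K$ denotes its restriction to the probability space $\mathcal A^K$.

The following lemma takes the place of compactness. It is a relative of the nonembeddability theorems for edit distance of Khot and Naor [16] and of Andoni and Krauthgamer [17]. The idea of combining shifts with Fourier analysis comes from those works.

**Lemma 3.2.** *Let $\Psi$ map the finite words into a real Hilbert space. Suppose that there are a function $\gamma\ge0$ and a constant $\Gamma$ such that*

$$\|\Psi(w'zw)-\Psi(w'w)\|\le\sqrt{|z|}\,\gamma(w),\qquad\sum_{|w|=K}p(w)\gamma(w)^2\le\Gamma\tag{3.4}$$

*for all words $w',z,w$ and all $K\ge0$. Then $\mathbb E\|\Psi_K-\mathbb E\Psi_K\|^2=o(K)$.*

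*Proof.* Take an orthonormal basis $\chi_0=1,\chi_1,\dots$ of $L^2(\mathcal A,p)$. For a finitely supported multi-index $\alpha=(\alpha_i)_{i\in\mathbb Z}$, put $\chi_\alpha(w)=\prod_i\chi_{\alpha_i}(w_i)$. Let $\hat\Psi_K(\alpha)=\mathbb E(\Psi_K\chi_\alpha)$ if $\alpha$ is supported in $[1,K]$, and let it be zero otherwise. Write $\alpha+k$ for the translate of $\alpha$ by $k$ places.

A *pattern* is a nonzero multi-index whose support has least element $0$. Its *length* is the greatest element of its support.

**Step 1.** *We record three consequences of (3.4).*

Deleting the letters in an interval $J\subset[1,K]$ turns $\Psi_K$ into a function that does not depend on them. Comparison with this function gives

$$\sum_{\alpha:\ \operatorname{supp}\alpha\cap J\ne\emptyset}\|\hat\Psi_K(\alpha)\|^2\le\Gamma|J|\tag{3.5}$$

and, for every value of the letters $w_J$,

$$\|\mathbb E(\Psi_K\mid w_J)-\mathbb E\Psi_K\|\le2\sqrt{\Gamma|J|}.\tag{3.6}$$

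Both $\Psi(w_1\cdots w_K)$ and $\Psi(w_2\cdots w_Kw_1)$ lie within $\sqrt\Gamma$ of $\Psi(w_2\cdots w_K)$ in $L^2$. Hence, for every pattern $\alpha$,

$$\sum_k\|\hat\Psi_K(\alpha+k+1)-\hat\Psi_K(\alpha+k)\|^2\le4\Gamma,\tag{3.7}$$

where the sum is over those $k$ for which both translates are supported in $[1,K]$.

**Step 2.** *For every pattern $\alpha$ and $\eta>0$ there is $s$, depending only on $\alpha,\eta,\Gamma,p$, such that*

$$\Big\|\frac1s\sum_{k=k_0}^{k_0+s-1}\hat\Psi_K(\alpha+k)\Big\|\le\eta\quad\text{for all }K,k_0.\tag{3.8}$$

Suppose not. For each $s$, choose a Hilbert space, a function satisfying (3.4) and indices $K,k_0$ that violate (3.8). Let $u_s$ be the unit vector in the direction of the offending average. By (3.5) and a diagonal argument, the limits

$$c_\beta=\lim_s\frac1s\sum_{k=k_0}^{k_0+s-1}\langle\hat\Psi_K(\beta+k),u_s\rangle$$

exist along a subsequence for all patterns $\beta$. They satisfy $c_\alpha\ge\eta$ and $\sum_\beta c_\beta^2\le\Gamma$. Translating $\beta$ by a fixed amount does not change the limit, because the coefficients are bounded.

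Fix $t$ and apply (3.6) to $J=[k,k+t)\cap[1,K]$. Pair with $u_s$, average over $k$ and pass to the limit. This shows that

$$P_t=\sum_{\beta,i:\ \operatorname{supp}(\beta+i)\subset[0,t)}c_\beta\chi_{\beta+i}$$

satisfies $|P_t|\le2\sqrt{\Gamma t}$ everywhere.

On $\mathcal A^{\mathbb Z}$, the variables $\xi_i=\sum_\beta c_\beta\chi_{\beta+i}$, read in decreasing order of $i$, are stationary ergodic martingale differences. Furthermore,

$$\mathbb E\Big(P_t-\sum_{i=0}^{t-1}\xi_i\Big)^2=\sum_\beta c_\beta^2\min\{t,\operatorname{length}\beta\}=o(t).$$

By Lemma 2.4(ii), $P_t/\sqrt t$ converges in law to a normal variable of variance at least $\eta^2$. This is impossible for uniformly bounded variables.

**Step 3.** *For every $r\ge0$ and $\varepsilon>0$ there is $L=L(r,\varepsilon)>r$ such that every function satisfying (3.4) obeys*

$$\sum_{\operatorname{length}\alpha\le r}\ \sum_k\|\hat\Psi_L(\alpha+k)\|^2\le\varepsilon L.\tag{3.9}$$

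Fix a pattern $\alpha$, and compare each coefficient with the average of the $s$ coefficients starting at it. By (3.7), the squared differences sum to at most $4\Gamma s^2$, if we omit the last $s$ admissible values of $k$. Each omitted coefficient has squared norm at most $\Gamma$. Hence (3.8) gives

$$\sum_k\|\hat\Psi_L(\alpha+k)\|^2\le2\eta^2L+8\Gamma s^2+\Gamma s.$$

There are finitely many patterns of length at most $r$. Choose $\eta$ small and then $L$ large.

**Step 4.** *We sum all the coefficients.*

Call $\sum\|\hat\Psi_K(\alpha)\|^2$, taken over a set of nonzero multi-indices, the *mass* of that set. Let $k(\alpha)$ be the least element of the support. Let $\mathcal M_r$ consist of those $\alpha$ whose support misses $(k(\alpha)+r,\,k(\alpha)+L]$, where $L=L(r,\varepsilon)$.

Split $[1,K]$ into intervals $J$ of length $L$ and a shorter remainder. If $\alpha\in\mathcal M_r$ and $k(\alpha)\in J$, the restriction of $\alpha$ to $J$ is a translate of a pattern of length at most $r$.

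For a word $z$, regard $\Psi(w'zw)$ as an $L^2$ function of the letters $w',w$ on the two sides of $J$. This defines a Hilbert-valued function of $z$. It satisfies (3.4) with the same $\Gamma$ and with weight $z\mapsto(\mathbb E_w\gamma(zw)^2)^{1/2}$. By (3.9) and Parseval's identity, the indices $\alpha\in\mathcal M_r$ with $k(\alpha)\in J$ have mass at most $\varepsilon L$. Using (3.5) for the remainder, we find that $\mathcal M_r$ has mass at most $\varepsilon K+\Gamma L$.

Now fix an integer $P\ge1$. By (3.5), the indices with more than $P$ support points have mass at most $\Gamma K/P$. Put $r_0=0$ and $r_{i+1}=L(r_i,\varepsilon)$. A support with at most $P$ points misses one of the $P$ disjoint intervals $(k(\alpha)+r_i,k(\alpha)+r_{i+1}]$, $0\le i<P$. The corresponding index then lies in $\mathcal M_{r_i}$. Therefore

$$\limsup_{K\to\infty}K^{-1}\mathbb E\|\Psi_K-\mathbb E\Psi_K\|^2\le\Gamma/P+P\varepsilon.$$

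Let $\varepsilon\to0$ and then $P\to\infty$. ∎

**Theorem 3.3.** *Let $H$ be a real Hilbert space and $\mathcal A$ a finite set. For each $a\in\mathcal A$, let $f_{a,1},\dots,f_{a,m}$ be proper lower semicontinuous convex functions on $H$ that are bounded below. Denote their sweep by $S_a$ and its vector of steps by $d_a(\cdot)$. Let $(a_n)_{n\in\mathbb Z}$ be independent letters with law $p$.*

*There is a function $D\in L^2(\mathcal A^{\mathbb N};H^m)$, depending only on these functions and on $p$, with the following property. For any $x_0,u\in H$ and any deterministic $\varepsilon_n\in[0,1]$ with $\varepsilon_n\to0$, the sequence*

$$x_{n+1}=\varepsilon_nu+(1-\varepsilon_n)S_{a_n}x_n\tag{3.10}$$

*satisfies, almost surely,*

$$\lim_{N\to\infty}\frac{\|x_N\|}{\sqrt N}=0,\qquad\lim_{N\to\infty}\frac1N\sum_{n=0}^{N-1}\big\|d_{a_n}(x_n)-D(a_n,a_{n-1},\dots)\big\|^2=0.\tag{3.11}$$

The choice $\varepsilon_n=0$ is allowed.

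*Proof.* After adding constants and translating, we may assume $f_{a,l}\ge0$ and $u=0$. We use the notation of Lemma 2.5 with a subscript $a$, and write $d_n=d_{a_n}(x_n)$ and $y_n=S_{a_n}x_n$. For $w=w_1\cdots w_K$, put $S_w=S_{w_1}\cdots S_{w_K}$. There are six steps.

**Step 1.** *We establish a priori bounds.*

Let $c$ be the largest of the constants in Lemma 2.5. Since $\|x_{n+1}\|^2\le(1-\varepsilon_n)\|y_n\|^2$, part (iii) gives

$$\|x_N\|^2+\sum_{n<N}\big(\tfrac12e_{a_n}(x_n)+\varepsilon_n\|y_n\|^2\big)\le\|x_0\|^2+cN.\tag{3.12}$$

As $\varepsilon_n\to0$ and $a_n$ is independent of $x_n$, it follows that

$$\sum_{n<N}\|x_{n+1}-y_n\|^2=o(N),\qquad\sum_{n<N}\mathbb E\,\bar e(x_n)=O(N),\tag{3.13}$$

where $\bar e=\sum_ae_a$. Iterating Lemma 2.5(iv), we also get

$$\|S_zx-x\|^2\le m^2|z|\,\bar e(x)\quad\text{for every word }z\text{ and every }x\in H.\tag{3.14}$$

**Step 2.** *We construct limit objects.*

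We use two kinds of mean, taking weak limits for vectors.

* The *sample mean* $\operatorname{Av}\xi_n=\lim_{\mathcal U}N^{-1}\sum_{n<N}\xi_n$ is formed along one realization of (3.10), with an arbitrary free ultrafilter $\mathcal U$.
* The *reference mean* is $\lim N^{-1}\sum_{n<N}\mathbb E\xi_n$. It is formed once and for all, with $\varepsilon_n=0$, a fixed starting point and a fixed free ultrafilter.

Steps 2 to 4 apply to both means. The null sets that we discard do not depend on $\mathcal U$.

For $|w|=K$, define

$$\Psi(w)=\operatorname{Av}(S_wx_n-x_n),\quad D_K(aw)=\operatorname{Av}d_a(S_wx_n),\quad\gamma_a(w)=\operatorname{Av}\sqrt{e_a(S_wx_n)}.$$

For $n\ge K$, let $I_n$ be the indicator of the event $a_na_{n-1}\cdots a_{n-K}=aw$. We claim that these means exist and that

$$\begin{aligned}\operatorname{Av}I_n&=p(aw),&\operatorname{Av}\big(I_n(x_n-x_{n-K})\big)&=p(aw)\Psi(w),\\ \operatorname{Av}(I_nd_n)&=p(aw)D_K(aw),&\operatorname{Av}\big(I_n\sqrt{e_{a_n}(x_n)}\big)&=p(aw)\gamma_a(w).\end{aligned}\tag{3.15}$$

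Let $\varphi$ be one of $1$, $S_w-I$, $d_a\circ S_w$ and $\sqrt{e_a\circ S_w}$. By Lemma 2.5(v) and (3.14), $\varphi$ is Lipschitz and $\|\varphi\|^2\le\text{const}\,(1+\bar e)$. By (3.13) and Lemma 2.4(i), the Cesàro means of

$$(I_n-p(aw))\varphi(x_{n-K})$$

tend to zero almost surely. Their expectations vanish. When $I_n=1$,

$$\|x_n-S_wx_{n-K}\|\le\sum_{j=n-K}^{n-1}\|x_{j+1}-y_j\|,$$

and this error is negligible by (3.13). The averages on the left of (3.15) are bounded, by (3.12). Finally, replacing $\varphi(x_{n-K})$ by $\varphi(x_n)$ does not change a mean, since $\|x_n\|=O(\sqrt n)$. This proves the claim.

Write $Q=\operatorname{Av}\|d_n\|^2$ and $\Phi^*=\operatorname{Av}f^*_{a_n}(d_n)$. Both are finite by (3.12) and Lemma 2.5(ii). Applying (3.15) to affine minorants of convex functions gives the Jensen inequalities

$$\mathbb E\|D_K\|^2\le Q,\qquad\mathbb Ef_a^*(D_K(aw))\le\Phi^*,\qquad\mathbb E\gamma_a(w)^2\le2c.\tag{3.16}$$

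Here and below, expectations of functions of $aw$ are taken over $\mathcal A^{K+1}$. In particular, every $f_a^*(D_K(aw))$ is finite.

Summing (3.15) over the oldest letter shows that $(D_K)$ is a martingale on $\mathcal A^{\mathbb N}$. It converges in $L^2$ to some $D$ with $\|D\|_2^2\le Q$. The definitions and Step 1 also give

$$\sigma D_K(aw)=\Psi(w)-\Psi(aw),\qquad\mathbb E\,\sigma D_K=\operatorname{Av}(x_n-y_n)=0.\tag{3.17}$$

**Step 3.** *We show that $\mathbb E\|\Psi_K\|^2=o(K)$.*

By nonexpansiveness of $S_{w'}$ and (3.14),

$$\|\Psi(w'zw)-\Psi(w'w)\|\le\operatorname{Av}\|S_zS_wx_n-S_wx_n\|\le m\sqrt{|z|}\sum_a\gamma_a(w).$$

Since $\mathcal A$ is finite, the last inequality in (3.16) yields (3.4). Also $\Psi_0=0$, so (3.17) gives $\mathbb E\Psi_K=0$ for all $K$. Now apply Lemma 3.2.

**Step 4.** *We derive an energy inequality.*

Put $\Phi=\operatorname{Av}\phi_{a_n}(x_n)$. Let $\kappa$ be the ultrafilter limit of $\|x_N\|^2/N$, or of its expectation for the reference mean. Sum Lemma 2.5(ii) along the orbit and use $\|x_{n+1}\|\le\|y_n\|$. This gives

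$$2\Phi+2\Phi^*+Q+\kappa\le0.\tag{3.18}$$

**Step 5.** *We compare the two means.*

From now on, a tilde marks the objects formed with the reference mean. We claim that, for every $K$,

$$\begin{aligned}\Phi+\tilde\Phi^*&\ge\mathbb E\big[\langle\sigma\tilde D_K(aw),\Psi(w)\rangle-q(\tilde D_K,D_K)\big],\\ \tilde\Phi+\Phi^*&\ge\mathbb E\big[\langle\sigma D_K(aw),\tilde\Psi(w)\rangle-q(D_K,\tilde D_K)\big].\end{aligned}\tag{3.19}$$

For the first inequality, apply Lemma 2.5(i) at $x_n$ with $b_n=\tilde D_K(a_n\cdots a_{n-K})$. Write $x_n=(x_n-x_{n-K})+x_{n-K}$ and take the sample mean. By (3.15) and (3.16), it suffices to prove that

$$\frac1N\sum_{K\le n<N}\langle\sigma b_n,x_{n-K}\rangle\to0\quad\text{almost surely}.\tag{3.20}$$

By (3.17), each summand has conditional mean zero given the letters up to time $n-K-1$. Let $z$ be one of the finitely many values of $\sigma\tilde D_K$. Lemma 2.5(i) and the finiteness of $f_a^*(\tilde D_K(aw))$ give

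$$\langle z,x\rangle\le\text{const}\,(1+\bar e(x)),\quad\forall x\in H.$$

These values $z$ have a weighted sum equal to zero, with positive weights. A bound of the same form therefore holds for $|\langle z,x\rangle|$. Combining it with $\|x_n\|=O(\sqrt n)$ gives

$$\mathbb E\langle z,x_n\rangle^2\le\text{const}\,\sqrt{n+1}\,\big(1+\mathbb E\bar e(x_n)\big).$$

Now (3.13) and Lemma 2.4(i) prove (3.20).

For the second inequality, hold the realization fixed, so that $D_K$ is a fixed function. Repeat the argument with the reference mean. The term corresponding to (3.20) has expectation zero.

**Step 6.** *We conclude.*

Put $\pi_K=\mathbb E\langle\Psi_K,\tilde\Psi_K\rangle$. By (2.1) and (3.17), the right sides of (3.19) add up to

$$\pi_K-\pi_{K+1}-\mathbb E\langle D_K,\tilde D_K\rangle.$$

Using (3.18) for both means, we obtain

$$Q+\tilde Q+\kappa+\tilde\kappa-2\,\mathbb E\langle D_K,\tilde D_K\rangle\le2(\pi_{K+1}-\pi_K).$$

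By Step 3, $\pi_K=o(K)$. Taking Cesàro means in $K$ yields

$$(Q-\|D\|_2^2)+(\tilde Q-\|\tilde D\|_2^2)+\|D-\tilde D\|_2^2+\kappa+\tilde\kappa\le0.$$

All five terms are nonnegative, so all vanish. Thus $D=\tilde D$, which depends neither on the realization nor on $\mathcal U$, $x_0$, $u$ or $(\varepsilon_n)$. Moreover $\kappa=0$ and $Q=\|D\|_2^2$. By (3.15),

$$\operatorname{Av}\|d_n-D_K(a_n\cdots a_{n-K})\|^2=Q-\|D_K\|_2^2=\|D-D_K\|_2^2.$$

By Birkhoff's theorem, the mean of $\|(D-D_K)(a_n,a_{n-1},\dots)\|^2$ has the same value. Letting $K\to\infty$ proves (3.11) along $\mathcal U$. Since $\mathcal U$ was arbitrary, (3.11) follows. ∎

For systems of equilibrium problems, Theorem 3.1 takes an explicit form.

**Corollary 3.4.** *Let $H$ be separable, and let $F_1,\dots,F_M$ satisfy the hypotheses of Lemma 2.1. Put*

$$R_k=\{b\in H:\ \text{there is }z\in C\text{ with }F_k(z,y)\ge\langle b,y-z\rangle\text{ for all }y\in C\}.$$

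*Let $(k_n,r_n)$ be a stationary ergodic sequence in $\{1,\dots,M\}\times(0,\infty)$ with $\mathbb Er_0<\infty$, and put $\lambda_k=\mathbb E(r_0\mathbf 1_{\{k_0=k\}})$. If $x_{n+1}=J^{F_{k_n}}_{r_n}x_n$, then almost surely $-x_n/n$ converges to the element of least norm of $\overline{\lambda_1R_1+\dots+\lambda_MR_M}$.*

*Proof.* By (1.1), the range of $I-J_r^{F_k}$ is $rR_k$. In particular, $\overline{R_k}$ is convex [2]. If $z$ witnesses $b\in R_k$, then $J_r^{F_k}(z+rb)=z$. Hence $\|J_r^{F_k}0\|\le2\|z\|+r\|b\|$, and the family is integrable. Taking $Z=z_{k_0}+r_0b_{k_0}$ shows that $\sum\lambda_kR_k\subset\mathcal R$. Convexity gives $\mathcal R\subset\overline{\sum\lambda_kR_k}$. Apply Theorem 3.1. ∎

For the cyclic order, the averaging in (3.11) can be removed.

**Corollary 3.5.** *Let $S$ be the sweep of finitely many proper lower semicontinuous convex functions on a Hilbert space, each bounded below, and let $x_{n+1}=Sx_n$. Then $d(x_n)$ converges in norm to a limit independent of $x_0$, whether or not $S$ has a fixed point.*

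*Proof.* Apply Theorem 3.3 with one letter, so that $D$ is a constant. Normalize the functions to be nonnegative, and put $\delta_n=x_n-x_{n+1}$. Firm nonexpansiveness of the proximal mappings gives

$$\|\delta_{n+1}\|^2+\|d_{n+1}-d_n\|^2\le\|\delta_n\|^2.\tag{3.21}$$

The intermediate points satisfy $x_n^l-x_{n+1}^l=\delta_{n+1}+\sum_{j>l}(d_n^j-d_{n+1}^j)$. Since $d_{n+1}^l\in\partial f_l(x_{n+1}^l)$,

$$\phi(x_n)-\phi(x_{n+1})\ge\|\delta_{n+1}\|^2-m\|d_{n+1}\|\,\|d_{n+1}-d_n\|.$$

By (3.12), there is $k\in[N,2N)$ with $\phi(x_k)$ bounded independently of $N$. Sum over $k\le n<4N$, and use (3.12), (3.21) and the Cauchy–Schwarz inequality. We get

$$2N\|\delta_{4N}\|^2\le\text{const}\,\big(1+\sqrt N\|\delta_N\|\big).$$

Hence $N\|\delta_N\|^2$ is bounded along the powers of four. By monotonicity it is bounded for all $N$, say by $B$.

Now (3.21) gives $\|d_n-d_N\|^2\le B(n-N)/N$ for $n\ge N$. Fix $\tau>0$. For large $N$, (3.11) provides $n\in[N,(1+\tau)N]$ with $\|d_n-D\|\le\tau$. Thus $\limsup\|d_N-D\|\le\tau+\sqrt{B\tau}$. Let $\tau\to0$. ∎

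**Remark 3.6.** The following examples show the limits of these results.

(1) *Theorem 3.1 needs averagedness.* On $\mathbb R$, choose $T_\pm x=\pm(|x|+1)$ independently with equal probabilities. Then $\bar T=0$, but $|x_n|=|x_0|+n$.

(2) *Theorem 3.3 needs the lower bound on the functions.* The functions $\pm x$ on $\mathbb R$ produce a simple random walk, which is not $o(\sqrt n)$.

(3) *The exponent $1/2$ is optimal.* Project alternately onto $\{\eta\le0\}$ and $\{\xi>0,\ \eta\ge1+\xi^{-\delta}\}$ in the plane, where $\delta>0$. Successive first coordinates satisfy $\xi'-\xi=\delta\xi'^{-1-\delta}(1+\xi'^{-\delta})$. They therefore grow like $n^{1/(2+\delta)}$.

(4) *For random orders, the averaging in (3.11) cannot be removed.* In $\mathbb R^3$, project independently and with equal probabilities onto

$$C_1=\{\eta\le0\},\quad C_2=\{\eta\ge\exp(-\xi)\},\quad C_3=\{\xi=\eta=0\},\quad C_4=\{\zeta\ge g(\xi)\}.$$

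Projection onto $C_3$, followed by $k$ rounds of $C_2,C_1$, gives a first coordinate $t_k$ with $t_k\to\infty$. Choose $g$ finite, convex and increasing, with $g(t_k-1)\ge100^k$.

By the Borel–Cantelli lemma, almost surely this string of projections, followed by $C_4$, occurs before time $100^k$ for all large $k$. At that time $|\zeta|=O(10^k)$ by (3.12), so for large $k$ the step onto $C_4$ has length at least one.

On the other hand, the third coordinate of $D_K$ is nonpositive and has mean zero by (3.17), so it vanishes. By (3.16), the support function of $C_4$ is finite at $D_K(4w)$. Since $C_4$ projects onto the whole $(\xi,\eta)$-plane, this forces $D_K(4w)=0$. Thus $\|d_n-D(a_n,a_{n-1},\dots)\|\ge1$ infinitely often.

The proof of Theorem 3.3 uses both the finiteness of $\mathcal A$ and the independence of the letters. We do not know whether either can be dropped.

## References

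1. Onjai-uea, N, Jaiboon, C, Kumam, P, Humphries, UW: Convergence of iterative sequences for fixed points of an infinite family of nonexpansive mappings based on a hybrid steepest descent methods. J Inequal Appl (2012)
2. Pazy, A: Asymptotic behavior of contractions in Hilbert space. Israel J Math. **9**, 235–240 (1971)
3. Kohlberg, E, Neyman, A: Asymptotic behavior of nonexpansive mappings in normed linear spaces. Israel J Math. **38**, 269–275 (1981)
4. Bauschke, HH: The composition of projections onto closed convex sets in Hilbert space is asymptotically regular. Proc Am Math Soc. **131**, 141–146 (2003)
5. Bauschke, HH, Moursi, WM: On the minimal displacement vector of compositions and convex combinations of nonexpansive mappings. Found Comput Math. **20**, 1653–1666 (2020)
6. Karlsson, A, Margulis, GA: A multiplicative ergodic theorem and nonpositively curved spaces. Commun Math Phys. **208**, 107–123 (1999)
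7. Gouëzel, S, Karlsson, A: Subadditive and multiplicative ergodic theorems. J Eur Math Soc. **22**, 1893–1915 (2020)
8. Paeng, J, Park, J, Ryu, EK: Coordinate-update algorithms can efficiently detect infeasible optimization problems. Preprint (2023)
9. Bauschke, HH, Borwein, JM, Lewis, AS: The method of cyclic projections for closed convex sets in Hilbert space. Contemp Math. **204**, 1–38 (1997)
10. Alwadani, S, Bauschke, HH, Revalski, JP, Wang, X: The difference vectors for convex sets and a resolution of the geometry conjecture. Open J Math Optim. **2** (2021)
11. Bauschke, HH, Wang, X: Roots of the identity operator and proximal mappings: (classical and phantom) cycles and gap vectors. Proc Am Math Soc. **150** (2022)
12. Hermer, N, Luke, DR, Sturm, A: Nonexpansive Markov operators and random function iterations for stochastic fixed point problems. arXiv:2205.15897
13. Combettes, PL, Hirstoaga, SA: Equilibrium programming in Hilbert spaces. J Nonlinear Convex Anal. **6** (2005)
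14. Kingman, JFC: The ergodic theory of subadditive stochastic processes. J R Stat Soc B. **30**, 499–510 (1968)
15. Billingsley, P: The Lindeberg–Lévy theorem for martingales. Proc Am Math Soc. **12**, 788–792 (1961)
16. Khot, S, Naor, A: Nonembeddability theorems via Fourier analysis. Math Ann. **334**, 821–852 (2006)
17. Andoni, A, Krauthgamer, R: The computational hardness of estimating edit distance. SIAM J Comput. **39**, 2398–2429 (2010)
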